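# Gradient-type penalty method with vanishing friction: a sharp threshold for the selection of constrained minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth function $f$ over the set of minima of a smooth function $g$ on $\mathbb R^d$ by a gradient-penalty method with heavy ball inertia. The inertial parameter is $n/(n+a)$ and the weight of $f$ decays like $n^{-\delta}$, where $a,\delta>1$. We work near a manifold of minima of $g$ on which the step size is stable and the Hessian of $g$ is nondegenerate in the normal directions, with eigenvalues of constant multiplicities and no low order resonances. For $\delta\le2$ we show that a nondegenerate constrained minimizer of $f$, at which the curvature of $g$ is not stationary, attracts an open set of starting points if $\delta<a$, and only a Lebesgue null set if $\delta\ge a$. The failure occurs even for convex data satisfying the Attouch–Czarnecki condition. For iterates that approach the manifold with square summable steps, we identify the function that takes the place of $f$. It contains a weighted sum of the normal frequencies of $g$. For $f=0$ and $1<a<2$, no assumption on multiplicities or resonances is needed: for almost every starting pair, a limit on the manifold is a stationary point of the curvature of $g$.

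**Key Words.** gradient method, penalization, inertial algorithm, vanishing damping, adiabatic invariant, flat minima

**AMS subject classification.** 37N40, 65K05, 70H11, 90C30

## 1 Introduction and preliminaries

Let $f,g:\mathbb R^d\to\mathbb R$ be differentiable functions with $\operatorname{argmin}g\ne\emptyset$. We are concerned with the hierarchical problem

$$\min_{x\in\operatorname{argmin}g}f(x).\tag{1}$$

Building on the dynamical systems of Attouch and Czarnecki [2, 3] and on the explicit scheme of Peypouquet [15], Boţ, Csetnek and Nimana [6] combined a gradient step on $f+\beta_ng$ with Polyak's inertial term [16]. For convex data and a constant inertial parameter they proved convergence to a solution of (1). Their main hypothesis is the Attouch–Czarnecki condition, a summability property of the Fenchel conjugate of $g$. In that theorem, inertia has no influence on which problem is solved.

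Accelerated methods let the inertial parameter tend to one, like $1-a/n$; see [18]. For (1), convergence of such methods has been established in [14] and [5]. These works treat convex data, evaluate the gradient at an extrapolated point or pass to continuous time, and take $a>3$. In particular, [5] proves weak convergence to a solution when $g$ has quadratic growth and the weight of $f$ is of order $n^{-\delta}$ with $1<\delta\le2$. Weaker friction has been studied for a single objective function, for instance in [1, 7].

This leaves a basic question: how much inertia can a penalty method carry and still solve (1), and what does it solve beyond that point? We address it for the iteration of [6].

**Algorithm 1** *Initialization: Choose $a>1$, $\delta>1$, $c>0$, $\gamma>0$ and $x_0,x_1\in\mathbb R^d$. For $n\ge1$ put*
$$\alpha_n:=\frac n{n+a},\qquad\lambda_n:=cn^{-\delta},\qquad\beta_n:=\frac\gamma{\lambda_n}.$$
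*Iterative step: For $n\ge1$ set*
$$x_{n+1}:=x_n+\alpha_n(x_n-x_{n-1})-\lambda_n\nabla f(x_n)-\lambda_n\beta_n\nabla g(x_n).$$

The restriction $a>1$ is needed for convergence already when $f=g=0$. The restriction $\delta>1$ is what the accelerated Attouch–Czarnecki condition of [5] gives under quadratic growth.

Let $M$ be a manifold of minima of $g$ that satisfies the nondegeneracy, stability and nonresonance conditions of Assumption 2 below. Across $M$ the iterates oscillate with frequencies $\theta_j=2\arcsin(\frac12\sqrt{\gamma h_j})$, where the $h_j$ are the positive eigenvalues of $\nabla^2g$. The oscillations typically carry an energy of order $n^{-a}$, and they exert a force along $M$ which competes with $\lambda_n\nabla f$.

We prove that, if the iterates have square summable steps and converge to a point of $M$, then this point is critical for the following function $W$ on $M$.

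| Parameters | Effective potential $W$ |
|---|---|
| $\delta<a$, $\delta\le2$ | $cf$ |
| $\delta=a\le2$ | $cf+\sum_jJ_j\theta_j$ |
| $a<\delta$, $a\le2$ | $\sum_jJ_j\theta_j$ |
| $a>2$, $\delta>2$ | none: the limits are dense in $M$ |

The weights $J_j\ge0$ depend on the starting pair. In the second and third rows they all vanish only on a null set (Theorem 10). Nondegenerate local minimizers of $W$ are reached from open sets of starting pairs (Theorem 11). This yields the sharp threshold $\delta<a$ for solving (1) (Corollary 12). For $a<2<\delta$, and in particular for $f=0$ and $a<2$, we also show without the assumptions on multiplicities and resonances that almost surely a limit in $M$ is stationary for the curvature of $g$ (Theorem 13).

We do not prove that every starting pair leads to $M$. For nonconvex $W$ we do not exclude critical points other than minimizers.

The force produced by fast normal oscillations is classical in mechanics; see Rubin and Ungar [17], Takens [19] and Bornemann [4]. For the Störmer–Verlet recursion, which is the undamped form of Algorithm 1, a modified action and a modified energy were obtained by Hairer and Lubich [10]. These results concern undamped systems on time intervals limited by a stiffness parameter. We borrow from this literature the action variables, averaging, and approximate slow manifolds [13]. The new points are the analysis on an infinite horizon with competing decay rates, and a volume argument showing that the oscillations almost never disappear.

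A preference for flat minima is known to result from noise [11] and from steps at the edge of stability [8, 9, 12]. The effect found here needs neither, and it is present for arbitrarily small $\gamma$.

For an embedded submanifold $M\subseteq\mathbb R^d$, we write $P(u)$ for the orthogonal projection onto $T_uM$, and $\nabla_M$, $\nabla_M^2$ for the Riemannian gradient and Hessian. The nearest point projection $\pi$ is smooth on a tubular neighborhood of $M$. We use the following standard facts.

- $D\pi(u)=P(u)$ for $u\in M$, and $D\pi(x)$ annihilates the normal space at $\pi(x)$.
- For a smooth $\varphi:M\to\mathbb R$, the form $D^2(\varphi\circ\pi)(u)$ vanishes on pairs of normal vectors and equals $\nabla_M^2\varphi(u)$ on pairs of tangent vectors.

The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Hermitian norm and product of $\mathbb C^d$. We write $A\lesssim B$ for $A\le CB$.

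## 2 Convergence analysis

Conditions (I) and (II) below are in force throughout this section. We indicate where (III) and (IV) are used.

**Assumption 2**

*(I) $M\subseteq\operatorname{argmin}g$ is an embedded smooth submanifold with $0<\dim M<d$. The functions $f,g$ are $C^1$ on $\mathbb R^d$ and $C^\infty$ near $M$, and $\ker\nabla^2g(u)=T_uM$ for all $u\in M$.*

*(II) $\gamma\|\nabla^2g(u)\|<4$ for all $u\in M$.*

*(III) The number $r$ and the multiplicities of the distinct positive eigenvalues $h_1(u)<\dots<h_r(u)$ of $\nabla^2g(u)$ are constant on $M$.*

*(IV) With $\theta_j:=2\arcsin(\frac12\sqrt{\gamma h_j})$, one has $\sum_jk_j\theta_j(u)\notin2\pi\mathbb Z$ for all $u\in M$ and all $k\in\mathbb Z^r$ with $\sum_j|k_j|=3$.*

**Remark 3** The manifold $M$ may be any relatively open piece of a larger manifold of minima, so the conditions can be checked locally. Condition (I) holds for $g=\frac12|F|^2$ on the regular part of the zero set of a smooth map $F$. Condition (II) is the linear stability condition for the undamped recursion. If $r=1$, as for one equality constraint, then $\gamma h_1<3$ implies (II)–(IV).

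We call $u\in M$ *curvature-stationary*, and write $u\in\mathcal F$, if there is no $\nu\in T_uM$ such that $D^3g(u)[\nu,y,y]>0$ for all eigenvectors $y$ of $\nabla^2g(u)$ with positive eigenvalue. In words, no direction along $M$ changes all positive eigenvalues to first order with the same sign.

Let $\Pi_j(u)$ be the spectral projection for $h_j(u)$. Under (III), $h_j$ and $\Pi_j$ are smooth, and differentiation along $\nu\in T_uM$ gives

$$\Pi_j(\partial_\nu\Pi_j)\Pi_j=0,\qquad\Pi_j(\partial_\nu\nabla^2g)\Pi_j=\langle\nabla_Mh_j,\nu\rangle\Pi_j.\tag{2}$$

Hence $u\in\mathcal F$ then means $0\in\operatorname{conv}\{\nabla_Mh_j(u):1\le j\le r\}$. For $r=1$, $\mathcal F$ is the set of critical points of $h_1$.

A sequence generated by Algorithm 1 is called *admissible* if it is bounded, its cluster points belong to $M$, and $\sum_n|x_{n+1}-x_n|^2<+\infty$. In the setting of [6], Lemma 8 there gives these properties with $\operatorname{argmin}g$ in place of $M$.

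We first introduce coordinates. At time $n$ put $x=x_n$, $v=x_n-x_{n-1}$, $\mu=1/n$ and $\lambda=\lambda_n$. A prime denotes the value at the next step. With $\alpha=(1+a\mu)^{-1}$, the algorithm is the autonomous map

$$v'=\alpha v-\gamma\nabla g(x)-\lambda\nabla f(x),\quad x'=x+v',\quad\mu'=\frac\mu{1+\mu},\quad\lambda'=\frac\lambda{(1+\mu)^\delta}.\tag{3}$$

For $x$ near $M$ write
$$u=\pi(x),\qquad y=x-u,\qquad w=P(u)v,\qquad p=v-w.$$
On the normal space at $u$ let $\Theta=\Theta(u):=2\arcsin(\frac12\sqrt{\gamma\nabla^2g(u)})$. This operator is smooth in $u$ even without (III). Its eigenvalues $\theta_j$ lie in $(0,\pi)$, and $\gamma\nabla^2g=2-2\cos\Theta$ on the normal space. Define
$$Z:=y-e^{-i\Theta}(y-p),\qquad z:=(2\sin\Theta)^{-1/2}Z,\qquad Z_j:=\Pi_jZ,\qquad z_j:=\Pi_jz.$$
These relations are inverted by

$$y=(\sin\Theta)^{-1}\operatorname{Im}(e^{i\Theta}Z),\qquad y-p=(\sin\Theta)^{-1}\operatorname{Im}Z.\tag{4}$$

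So $(u,w,z)$ are smooth coordinates for $(x,v)$, with $z$ in the complexified normal space. We set
$$\omega^2:=|w|^2+|z|^2+\lambda,\qquad\rho^2:=\omega^2+\mu^2.$$

All estimates below are uniform for $u$ in a compact subset of $M$ and $\rho$ small. A *polynomial* is a polynomial in $w,z,\bar z,\mu,\lambda$ with coefficients depending on $u$. The variable $\lambda$ is given degree two and the others degree one. We extend polynomials to all $w\in\mathbb R^d$ and $z\in\mathbb C^d$ by composing with the tangent and normal projections.

Put $p^+:=p-\gamma\nabla^2g(u)y$ and $y^+:=y+p^+$. A direct computation gives

$$y^+-e^{-i\Theta}(y^+-p^+)=e^{i\Theta}Z.\tag{5}$$

The normal component of the chord $u'-u$ is quadratic in $w$, up to $O(\rho^3)$. Therefore Taylor expansion of (3) yields

$$(\mathrm{Id}-P(u))v'=p^+-a\mu p+\cdots,\qquad(\mathrm{Id}-P(u))y'=y^+-a\mu p+\cdots.\tag{6}$$

Here the dots stand for quadratic forms in $z,\bar z$, quadratic forms in $w$, multiples of $\lambda$, and $O(\rho^3)$. Since $(x,v)$ does not move when $\omega=0$, we obtain

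$$u'=u+w+O(\rho\omega),\qquad w'=w+O(\rho\omega),\qquad z'=e^{i\Theta(u)}z+O(\rho\omega).\tag{7}$$

Moreover $\mu'=\mu+O(\mu^2)$ and $\lambda'=\lambda-\delta\mu\lambda+O(\mu^2\lambda)$.

The *mean* $\overline Q$ of a polynomial $Q$ at $u$ is its average over all rotations $z_j\mapsto e^{i\phi_j}z_j$. By (4), the parts of $\Pi_jy$ and $\Pi_jp$ that are linear in $Z_j$ are $e^{i\theta_j}Z_j/(2i\sin\theta_j)$ and $(e^{i\theta_j}-1)Z_j/(2i\sin\theta_j)$. This gives

$$\overline{2\operatorname{Re}\langle e^{i\theta_j}Z_j,\Pi_jp\rangle}=|Z_j|^2,\qquad\overline{2\operatorname{Re}\langle e^{i\theta_j}Z_j,ie^{-i\theta_j}\Pi_jy\rangle}=\cot\theta_j\,|Z_j|^2,\tag{8}$$

$$\overline{D^3g(u)[\nu,y,y]}=\sum_j\frac{D^3g(u)[\nu,z_j,\bar z_j]}{\sin\theta_j}.\tag{9}$$

The first three lemmas provide the tools for averaging and for discarding exceptional starting points.

**Lemma 4** *Let $Q$ be a real polynomial.*

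*(i) Fix $u\in M$. If $Q$ has degree at most two in $(z,\bar z)$, there is a real polynomial $\widetilde Q$ with*
$$Q-\overline Q=\widetilde Q(e^{i\Theta(u)}z)-\widetilde Q(z).$$
*It is obtained by multiplying the terms of $Q$ by constants.*

*(ii) Under (III) and (IV) the same holds up to degree three, and $\widetilde Q$ is smooth in $u$ if $Q$ is. If in addition $Q$ is homogeneous of degree $m\le3$, then $\widetilde Q'-\widetilde Q=Q-\overline Q+O(\rho^{m+1})$.*

**Proof.** Write $Q=\sum_kQ_k$, where the rotations multiply $Q_k$ by $e^{i\langle k,\phi\rangle}$. Then $Q_0=\overline Q$, and we set
$$\widetilde Q:=\sum_{k\ne0}\frac{Q_k}{e^{i\langle k,\theta\rangle}-1}.$$
For $\sum_j|k_j|\le2$ the denominators do not vanish, because the $\theta_j$ are distinct points of $(0,\pi)$. For $\sum_j|k_j|=3$ this is (IV). The last assertion follows from (7). ■

Fix an integer $N\ge2ad+8$. Let $B(z)$ be the sum of the terms of degree two in the expansion of $z'$ that contain $z$ or $\bar z$.

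**Lemma 5** *There is a polynomial $S$ in $w,\mu,\lambda$, smooth in $u$, with values in the complexified normal space and only terms of degree at least two, such that $\zeta:=z-S$ satisfies*

$$\zeta'=e^{i\Theta(u)}\zeta+B(\zeta)+O(\rho^2|\zeta|+\rho^N).\tag{10}$$

**Proof.** We first arrange that the residual $z'-S'$, evaluated at $z=S$, is $O(\rho^N)$. For $S=0$ it is $O(\rho^2)$ by (7).

Suppose that it is $O(\rho^m)$ with $m\ge2$, and let $R$ be its part of degree $m$. The residual is normal at $u'$, so $R$ is normal at $u$. By (7), adding to $S$ a normal polynomial $T$ of degree $m$ changes the residual by $(e^{i\Theta}-1)T+O(\rho^{m+1})$. The choice $T=(1-e^{i\Theta})^{-1}R$ therefore gains one order. Finitely many such steps give the claim.

Now pass from $z=S$ to $z=S+\zeta$. Since $S=O(\rho^2)$, the value of $z'$ changes by $e^{i\Theta}\zeta+B(\zeta)+O(\rho^2|\zeta|)$. The pair $(u',w')$ changes by $O(\rho|\zeta|)$, so $S'$ changes by $O(\rho^2|\zeta|)$. This proves (10). ■

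**Lemma 6** *There is a Lebesgue null set $\mathcal Z\subseteq\mathbb R^{2d}$ that contains every starting pair for which the iterates are bounded, have all cluster points in $M$, and satisfy $v_n\to0$ and $|\zeta_n|^2\le n^{-ad-1}$ for all large $n$.*

**Proof.** The $n$-th step is the composition of
$$(x,v)\mapsto\big(x,\alpha_nv-\gamma\nabla g(x)-\lambda_n\nabla f(x)\big)\quad\text{and}\quad(x,v)\mapsto(x+v,v).$$
It is a homeomorphism of $\mathbb R^{2d}$ and, by Fubini's theorem, it multiplies volume by $\alpha_n^d$. Hence the map $\Phi_n:(x_0,x_1)\mapsto(x_n,v_n)$ is a homeomorphism that multiplies volume by $\prod_{k<n}\alpha_k^d\gtrsim n^{-ad}$.

For a compact set $\mathcal C\subseteq M$ let $A_n$ be the set of pairs $(x,v)$ with $u\in\mathcal C$, $|w|\le1$ and $|\zeta|^2\le n^{-ad-1}$ at time $n$. For fixed $(u,w)$, the variable $z$ ranges over a ball of real dimension at least two. Thus $\operatorname{vol}A_n\lesssim n^{-ad-1}$, and $\operatorname{vol}\Phi_n^{-1}(A_n)\lesssim1/n$.

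It follows that $\bigcap_{n\ge n_0}\Phi_n^{-1}(A_n)$ is null for every $n_0$. Take the union over $n_0$ and over a countable compact exhaustion of $M$. ■

Next we show that each normal mode has an action which is affected, up to small errors, only by the friction.

**Lemma 7** *Under (III) and (IV) there are smooth functions $I_j=|\Pi_j\zeta|^2+O(\rho|\zeta|^2)$ such that*

$$I_j'=(1-a\mu)I_j+O(\rho^2|\zeta|^2+\rho^N).\tag{11}$$

*In particular $I_j=|z_j|^2+O(\rho^3)$.*

**Proof.** We first compute the mean of the part of degree three of $|z_j'|^2-|z_j|^2$. Put $\dot\theta_j:=\langle\nabla_M\theta_j,w\rangle$. From (5), (6) and $y^+-p^+=y$ we get

$$Z_j'=e^{i\theta_j}Z_j-a\mu\Pi_jp+i\dot\theta_je^{-i\theta_j}\Pi_jy+(\partial_w\Pi_j)L+\cdots,\tag{12}$$

where $L$ is linear in $w,z,\bar z$ and the dots have the same meaning as in (6).

The dots contribute to the cubic part of $|Z_j'|^2$ only terms of odd degree in $(z,\bar z)$. These have mean zero. By (2), only $(\mathrm{Id}-\Pi_j)L$ contributes to $\langle Z_j,(\partial_w\Pi_j)L\rangle$. Since it involves only $w$ and the modes $i\ne j$, this contribution has mean zero too.

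By (8), the cubic part of $|Z_j'|^2-|Z_j|^2$ therefore has mean $(-a\mu+\dot\theta_j\cot\theta_j)|Z_j|^2$. The factor $1/(2\sin\theta_j)$ changes by the relative amount $-\dot\theta_j\cot\theta_j+O(\rho^2)$. Hence the cubic part of $|z_j'|^2-|z_j|^2$ has mean $-a\mu|z_j|^2$.

Let $Q_j$ be the sum of those terms of this cubic part that contain at least two factors from $z,\bar z$. The omitted terms are linear in $(z,\bar z)$, so $\overline{Q_j}=-a\mu|z_j|^2$.

Apply $\Pi_j(u')$ to (10). Since $\Pi_j(u')=\Pi_j(u)+\partial_w\Pi_j+O(\rho^2)$, the quadratic terms of $(\Pi_j\zeta)'$ are those of $z_j'$ that contain $z$ or $\bar z$, evaluated at $\zeta$. The remainder is $O(\rho^2|\zeta|+\rho^N)$. Consequently
$$|(\Pi_j\zeta)'|^2-|\Pi_j\zeta|^2=Q_j(\zeta)+O(\rho^2|\zeta|^2+\rho^N).$$

Every term of $\widetilde Q_j(\zeta)$ also contains at least two factors from $\zeta,\bar\zeta$. So (7) and (10) show that its increment is $Q_j(\zeta)-\overline{Q_j}(\zeta)+O(\rho^2|\zeta|^2+\rho^N)$. The function $I_j:=|\Pi_j\zeta|^2-\widetilde Q_j(\zeta)$ has the required properties. ■

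We turn to the motion along $M$. Let $\varphi:M\to\mathbb R$ be smooth, and put $u^-:=\pi(x-v)$ and $\Delta:=\varphi(u)-\varphi(u^-)$. Expanding $\psi:=\varphi\circ\pi$ at $x$, we find
$$\Delta'-\alpha\Delta=-D\psi(x)\big(\gamma\nabla g(x)+\lambda\nabla f(x)\big)+\tfrac12D^2\psi(x)[v',v']+\tfrac\alpha2D^2\psi(x)[v,v]+O(\omega^3).$$
The vector $\nabla^2g(u)y$ is normal at $u$, so $D\psi(x)$ annihilates it. Using the facts recalled in Section 1, we obtain

$$\Delta'-\alpha\Delta=Q_\varphi+O(\rho\omega^2),\tag{13}$$

where
$$Q_\varphi:=-\lambda\langle\nabla_M\varphi,\nabla f\rangle-\tfrac\gamma2D^3g(u)[\nabla_M\varphi,y,y]+\nabla_M^2\varphi[w,w]+\ell_\varphi$$
and $\ell_\varphi$ is bilinear in $w$ and $(z,\bar z)$. Formula (13) does not require (III) or (IV).

**Lemma 8** *Assume (III) and (IV), and put $G:=\lambda\nabla_Mf+\sum_jI_j\nabla_M\theta_j$.*

*(i) For each smooth $\varphi$ there is a function $\sigma=\langle\nabla_M\varphi,w\rangle+O(\rho^2)$ with*

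$$\sigma'-\sigma=-\langle\nabla_M\varphi,G\rangle+O(|w|^2+\mu|w|+\rho^3).\tag{14}$$

*(ii) Let $\mathcal C\subseteq M$ be compact, and add a constant to $f$ so that $f\ge1$ on $\mathcal C$. There is a function*
$$E=\tfrac12|w|^2+\sum_j\theta_jI_j+\lambda f(u)+O(\rho^3)$$
*such that, for every $1<q\le\min\{a,\delta\}$, the quantity $H_n:=n^qE_n$ satisfies*

$$H_{n+1}\le H_n-\tfrac a2n^{q-1}|w_n|^2+Cn^q\rho_n^4\tag{15}$$

*whenever $u_n\in\mathcal C$ and $\rho_n$ is small. Moreover, for some $c_1>0$,*

$$c_1\omega^2-C\mu^3\le E\le C(\omega^2+\mu^3),\tag{16}$$

$$(n+1)^qI_{j,n+1}=\Big(1-\frac{a-q}n\Big)n^qI_{j,n}+O(n^q\rho_n^4).\tag{17}$$

**Proof.** (i) We have $\gamma\nabla_Mh_j=2\sin\theta_j\nabla_M\theta_j$. Thus (2) and (9) give
$$\overline{Q_\varphi}=-\langle\nabla_M\varphi,G\rangle+\nabla_M^2\varphi[w,w]+O(\rho^3).$$
Also $(1-\alpha)\Delta=a\mu\langle\nabla_M\varphi,w\rangle+O(\rho^3)$. By (13) and Lemma 4, the function $\sigma:=\Delta-\widetilde{Q_\varphi}$ satisfies (14).

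(ii) Let $K_0:=\frac12|u-u^-|^2$. Since $u'-2u+u^-=O(\rho^2)$ and $\frac12(u'-u^-)=w+O(\rho^2)$,
$$K_0'-K_0=\langle u'-2u+u^-,w\rangle+O(\rho^4).$$
Apply (13) to the linear function $\varphi=\langle w,\cdot\rangle$, with $w$ frozen. At $u$ it has $\nabla_M\varphi=w$ and $\nabla_M^2\varphi=0$, and the remainder in (13) gains a factor $|w|$.

So the cubic part of $K_0'-K_0$ has mean $-a\mu|w|^2-\langle w,G\rangle$, up to $O(\rho^4)$. Lemma 4 provides $K=\frac12|w|^2+O(\rho^3)$ with
$$K'-K=-a\mu|w|^2-\langle w,G\rangle+O(\rho^4).$$

Set $E:=K+\sum_j\theta_j(u)I_j+\lambda f(u)$. By (7), the change of $u$ in the last two terms contributes $\langle w,G\rangle+O(\rho^4)$. This cancels the corresponding term of $K'-K$. With (11), we get
$$E'-E=-\mu\Big(a|w|^2+a\sum_j\theta_jI_j+\delta\lambda f\Big)+O(\rho^4).$$
Multiplication by $(n+1)^q=n^q(1+q\mu+O(\mu^2))$ gives
$$H_{n+1}-H_n=-n^{q-1}\Big[\big(a-\tfrac q2\big)|w|^2+(a-q)\sum_j\theta_jI_j+(\delta-q)\lambda f\Big]+O(n^q\rho^4).$$
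For small $\rho$ we have $\sum_j\theta_jI_j\ge0$, so (15) follows. Estimate (16) follows from $\rho^3\lesssim\omega^3+\mu^3$, and (17) follows from (11). ■

The last auxiliary result shows that admissibility is automatic when the limit is not curvature-stationary. It uses only (I) and (II).

**Lemma 9** *Suppose that $x_n\to\bar x\in M\setminus\mathcal F$. Then the sequence is admissible. If $\delta>2$, then also $\sum_nn\omega_n^2<+\infty$.*

**Proof.** Choose $\nu\in T_{\bar x}M$ such that $D^3g(\bar x)[\nu,\cdot,\cdot]$ is positive definite on every normal eigenspace. Put
$$\varphi(u):=\langle\nu,u-\bar x\rangle-|u-\bar x|^2.$$
Then $\nabla_M\varphi(\bar x)=\nu$ and $\nabla_M^2\varphi(\bar x)=-2\,\mathrm{Id}$.

Let $Q$ be the polynomial $Q_\varphi$ with its coefficients frozen at $\bar x$. By (9), its mean is at most $-2c_1\omega^2+C\lambda$ for some $c_1>0$. Let $\widetilde Q$ be given by Lemma 4(i) at $\bar x$.

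Since $u_n\to\bar x$ and $\rho_n\to0$, (7) shows that $\widetilde Q_{n+1}-\widetilde Q_n=Q_n-\overline Q_n+o(\omega_n^2)$. By (13), the sequence $\sigma_n:=\Delta_n-\widetilde Q_n$ satisfies, for large $n$,

$$\sigma_{n+1}\le\alpha_n\sigma_n-c_1\omega_n^2+C\lambda_n.\tag{18}$$

We have $\sigma_n\to0$ and $(1-\alpha_n)|\sigma_n|\le\frac{c_1}2\omega_n^2+Cn^{-2}$. Summing (18) therefore gives $\sum_n\omega_n^2<+\infty$. Since $|v_n|\lesssim\omega_n$, the sequence is admissible.

The series $\sum_n\sigma_n$ converges, because $\sum_n\Delta_n$ telescopes and $\widetilde Q_n=O(\omega_n^2)$. In particular $n\sigma_n\ge-1$ for infinitely many $n$. Multiplying (18) by $n+a$ gives
$$(n+1)\sigma_{n+1}-n\sigma_n+(a-1)\sigma_{n+1}+c_1n\omega_n^2\le C(n+a)\lambda_n.$$
If $\delta>2$, the right-hand side is summable. Summing up to the indices just found proves the second claim. ■

We can now state the main results. Put $b:=\min\{a,\delta\}$. Let $c_*:=c$ if $\delta\le a$ and $c_*:=0$ otherwise, so that $n^b\lambda_n\to c_*$.

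**Theorem 10** *Let (I)–(IV) hold, let $b\le2$, and let $\{x_n\}$ be admissible. Then the limits $J_j:=\lim_nn^b|z_{j,n}|^2$ exist. With*
$$W:=c_*f+\sum_{j=1}^rJ_j\theta_j\quad\text{on }M,$$
*the following statements hold.*

*(i) If $\delta<a$, then $J=0$. If $a\le\delta$, then $J\ne0$ unless the starting pair belongs to the null set $\mathcal Z$.*

*(ii) $\sum_{n\le L}n^{-1}|\nabla_MW(u_n)|^2=o(\log L)$ as $L\to+\infty$, where the sum starts at any index from which $u_n$ is defined.*

*(iii) The maximum of $W$ over the cluster points of $\{x_n\}$ is attained at a critical point of $W$. In particular, if $\{x_n\}$ converges, its limit is critical for $W$. If every critical point of $W$ minimizes $W$ on $M$, then every cluster point minimizes $W$ on $M$.*

**Proof.** For large $n$, the points $u_n$ lie in a compact set $\mathcal C\subseteq M$. By (I) and (3),
$$|y_n|\lesssim|\nabla g(x_n)|\lesssim|v_n|+|v_{n+1}|+\lambda_n.$$
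Hence $\sum_n\rho_n^2<+\infty$.

Take $q=b$ in Lemma 8. By (16), $n^b\rho_n^2\lesssim H_n+1$ for large $n$. So (15) yields
$$H_{n+1}+1\le(1+C\rho_n^2)(H_n+1).$$
Thus $H_n$ is bounded and $\rho_n=O(n^{-b/2})$.

The errors in (15) and (17) are now $O(n^{-b})$, which is summable. It follows that $H_n$ converges and that

$$\sum_nn^{b-1}|w_n|^2<+\infty.\tag{19}$$

It also follows that $n^bI_{j,n}$ converges, with limit zero if $a>b$. This proves the existence of $J$ and the first part of (i). Furthermore, for some $W_\infty\in\mathbb R$,

$$\tfrac12n^b|w_n|^2+W(u_n)\to W_\infty,\qquad n^bG_n=\nabla_MW(u_n)+o(1).\tag{20}$$

(i) Let $a\le\delta$ and $J=0$. Then $X_n:=n^a\sum_jI_{j,n}$ tends to zero and is comparable to $n^a|\zeta_n|^2$. By (11) and $\rho_n=O(n^{-1/2})$,
$$|X_{n+1}-X_n|\lesssim\rho_n^2X_n+n^{a-N/2}.$$
Sum from any index to infinity. Since the tails of $\sum_n\rho_n^2$ tend to zero, we obtain $\sup_{k\ge n}X_k\lesssim n^{a+1-N/2}$ for large $n$. Hence $|\zeta_n|^2\lesssim n^{1-N/2}\le n^{-ad-3}$, and Lemma 6 applies.

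(ii) Use (14) with $\varphi=W$, multiply by $n^{b-1}$, and sum by parts up to $L$. The boundary terms are bounded, since $n^{b-1}\sigma_n=O(n^{b/2-1})$. Using (19), (20) and $\sigma_n=O(|w_n|+n^{-b})$, we find
$$\sum_{n\le L}\frac{|\nabla_MW(u_n)|^2+o(1)}n\lesssim1+\sum_{n\le L}n^{b-2}|w_n|.$$
Since $b\le2$, the Cauchy–Schwarz inequality and (19) bound the last sum by $O(\sqrt{\log L})$. This proves (ii).

(iii) By (ii) and (19), there is a subsequence along which $|\nabla_MW(u_n)|^2+n^b|w_n|^2\to0$. By (20), it has a cluster point $\bar u$ with $\nabla_MW(\bar u)=0$ and $W(\bar u)=W_\infty$. Again by (20), $W\le W_\infty$ at every cluster point. ■

The next theorem shows that each regime occurs for open sets of starting pairs. A local minimizer is called nondegenerate if the Riemannian Hessian there is positive definite.

**Theorem 11** *Let (I)–(IV) hold and let $\eta>0$.*

*(i) Suppose that $b\le2$. Let $J^0\in[0,+\infty)^r$, with $J^0=0$ if $\delta<a$. Let $\bar u$ be a nondegenerate local minimizer of $W^0:=c_*f+\sum_jJ_j^0\theta_j$. Then, for a nonempty open set of starting pairs, the iterates are admissible, $|J-J^0|\le\eta$, and $x_n$ converges to a local minimizer of $W$ within distance $\eta$ of $\bar u$. The set can be chosen so that the limit is $\bar u$ if $\delta<a$, or if $a<\delta$ and $r=1$.*

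*(ii) Suppose that $b>2$. Then every admissible sequence has finite length. For every $\bar u\in M$ there is a nonempty open set of starting pairs for which $x_n$ converges to a point of $M$ within distance $\eta$ of $\bar u$.*

**Proof.** The maps $\Phi_n$ of Lemma 6 are homeomorphisms. It therefore suffices to find suitable nonempty open sets of states at one large time $n_0$.

(i) Choose a compact, geodesically convex ball $\mathcal C$ around $\bar u$, of radius at most $\eta$, on which $\nabla_M^2W^0$ is positive definite. Let $\mathcal C'$ be the concentric ball of half the radius. Choose $\kappa\in(0,1)$ such that $W^0\ge W^0(\bar u)+\kappa$ on $\mathcal C\setminus\mathcal C'$. Put $A:=\sum_jJ_j^0+c+5$.

For small $\eta_1>0$, consider the states at time $n_0$ with $u\in\operatorname{int}\mathcal C'$ and
$$W^0(u)<W^0(\bar u)+\eta_1,\qquad n_0^b|w|^2<\eta_1,\qquad\big|n_0^b|z_j|^2-J_j^0\big|<\eta_1\quad(1\le j\le r).$$
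They form a nonempty open set. We claim that $u_n\in\mathcal C'$ and $n^b\rho_n^2\le A$ for all $n\ge n_0$, provided $\eta_1$ is small and $n_0$ is large.

This holds at $n_0$. Suppose that it holds up to time $n$. By (7), $u_{n+1}\in\mathcal C$ and $\rho_{n+1}\le2\rho_n$. The errors in (15) and (17), with $q=b$, add up to $O(n_0^{1-b})$. Consequently
$$\big|(n+1)^b|z_{j,n+1}|^2-J_j^0\big|\le\eta_1+o(1),$$
$$\tfrac12(n+1)^b|w_{n+1}|^2+W^0(u_{n+1})\le W^0(\bar u)+C\eta_1+o(1),$$
where $o(1)\to0$ as $n_0\to+\infty$, uniformly in $n$. The second right-hand side can be made smaller than $W^0(\bar u)+\kappa$. Then $u_{n+1}\in\mathcal C'$ and $(n+1)^b\rho_{n+1}^2\le A$, which proves the claim.

The iterates are thus admissible, and $J$ is as close to $J^0$ as we wish. Hence $\nabla_M^2W$ is positive definite on $\mathcal C$. So $W$ has at most one critical point in $\mathcal C$, and such a point is its unique minimizer there. By Theorem 10(iii), this point exists and is the only cluster point. In the two special cases, $W$ is a positive multiple of $W^0$, so the limit is $\bar u$.

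(ii) Put $q:=\min\{b,5/2\}>2$. For an admissible sequence, the first step in the proof of Theorem 10, with exponent $2$, gives $\rho_n=O(1/n)$. The error in (15) with exponent $q$ is then $O(n^{q-4})$, which is summable. By (16), $|v_n|\lesssim\omega_n\lesssim n^{-q/2}$. So the length is finite.

For the second assertion, take a small compact ball $\mathcal C$ around $\bar u$. Start at time $n_0$ with $u$ in the open concentric ball of half the radius and with $|w|^2+|z|^2<n_0^{-q}$. By (16), $H_{n_0}\lesssim1$.

As long as $u_n\in\mathcal C$ and $\rho_n\le2/n$, (15) and (16) give $\omega_{n+1}\lesssim(n+1)^{-q/2}$, with a constant independent of $n_0$. The total displacement is therefore $O(n_0^{1-q/2})$. For large $n_0$ both conditions persist by induction, and the conclusion follows. ■

We obtain the threshold announced in the introduction. Admissibility does not appear among its hypotheses.

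**Corollary 12** *Let (I)–(IV) hold.*

*(i) Suppose that $a\le\min\{\delta,2\}$. For almost every starting pair the following holds. If $x_n\to\bar x\in M\setminus\mathcal F$, then $a=\delta$ and $\nabla_Mf(\bar x)\ne0$.*

*(ii) Suppose that $\delta\le2$, and let $x^*\in M\setminus\mathcal F$ be a nondegenerate local minimizer of $f$ on $M$. The set of starting pairs for which $x_n\to x^*$ has nonempty interior if $\delta<a$, and has Lebesgue measure zero if $\delta\ge a$.*

**Proof.** (i) By Lemma 9 the sequence is admissible. Outside $\mathcal Z$, Theorem 10 gives $J\ne0$ and
$$c_*\nabla_Mf(\bar x)+\sum_jJ_j\nabla_M\theta_j(\bar x)=0.$$
Each $\nabla_M\theta_j$ is a positive multiple of $\nabla_Mh_j$. Since $\bar x\notin\mathcal F$, the sum is nonzero. Hence $c_*\ne0$ and $\nabla_Mf(\bar x)\ne0$.

(ii) Combine (i) with Theorem 11(i). ■

When the upper level term decays quickly, crossings and resonances of the eigenvalues can be allowed. The next result includes the plain heavy ball method, for which $f=0$ and $\delta$ is irrelevant.

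**Theorem 13** *Assume only (I) and (II), and let $1<a<2<\delta$. For almost every starting pair, if $x_n$ converges to a point of $M$, then this point is curvature-stationary.*

**Proof.** Suppose that $x_n\to\bar x\in M\setminus\mathcal F$ and that the starting pair is not in $\mathcal Z$. By Lemma 9, $\sum_nn\omega_n^2<+\infty$. In particular $\rho_n=O(n^{-1/2})$.

Each term of $B$ contains either $\mu$, or $w$, or two factors from $z,\bar z$. By (6), the terms with $\mu$ add up to $-a\mu(2\sin\Theta)^{-1/2}p$. Therefore (10) gives
$$|\zeta'|^2-|\zeta|^2=-a\mu Q(\zeta)+O\big((\omega+\mu^2)|\zeta|^2+\rho^N\big),$$
where $Q(z):=2\operatorname{Re}\langle e^{i\Theta}z,(2\sin\Theta)^{-1/2}p\rangle$. By (8), $Q$ has mean $|z|^2$.

Take $\widetilde Q$ from Lemma 4(i) at $\bar x$, and put
$$I:=|\zeta|^2+a\mu\widetilde Q(\zeta)=(1+O(\mu))|\zeta|^2.$$
Since $u_n\to\bar x$, we obtain
$$I_{n+1}=\Big(1-\frac an+o\Big(\frac1n\Big)+O(\omega_n)\Big)I_n+O(n^{-N/2}).$$

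Fix $\eta\in(0,2-a)$. We have $C\omega_n\le\eta/(4n)+C^2n\omega_n^2/\eta$ and $N/2\ge ad+4$. So there is a summable sequence $\varepsilon_n\ge0$ such that, for large $n$,
$$I_n\ge\tfrac14n^{-ad-1}\quad\Longrightarrow\quad I_{n+1}\ge\Big(1-\frac{a+\eta/2}n-\varepsilon_n\Big)I_n.$$

By Lemma 6 there are arbitrarily large $n_1$ with $I_{n_1}\ge\frac12n_1^{-ad-1}$. For such an $n_1$, induction gives
$$I_n\ge\tfrac12I_{n_1}(n_1/n)^{a+\eta}\ge\tfrac14n^{-ad-1}\qquad\forall n\ge n_1.$$
Since $a+\eta<2$, it follows that $\sum_nnI_n=+\infty$. This contradicts $I_n\lesssim\omega_n^2+n^{-4}$ and $\sum_nn\omega_n^2<+\infty$. ■

By Theorem 11(ii), the conclusion of Theorem 13 fails in general for $a>2$. We close the section with a situation in which criticality becomes global minimality.

**Remark 14** Let (I)–(IV) hold, with $f$, $g$ and $M$ convex and $b\le2$. Suppose that the projections $\Pi_j$ do not depend on $u$, which is automatic if $r=1$. Then $W$ is convex.

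Indeed, for a unit vector $e$ in the range of $\Pi_j$, the function
$$(u,s)\mapsto\tfrac12s^2h_j(u)=\lim_{t\to0}t^{-2}\big(g(u+tse)-\min g\big)$$
is convex. Along any line in $M$ this gives $h_jh_j''\ge2(h_j')^2$, so $\sqrt{h_j}$ is convex. Since $\arcsin$ is convex and increasing on $[0,1)$, each $\theta_j$ is convex.

By Theorem 10(iii), all cluster points of an admissible sequence minimize $W$ on $M$. If $r=1$ and $a<\delta$, then outside a null set of starting pairs these cluster points minimize $h_1$. They are the flattest points of $M$, whatever $f$ is.

## 3 Example: a convex problem on which inertia changes the selected point

In this section we apply the results to data that satisfy the hypotheses imposed on $f$ and $g$ in [6].

On $\mathbb R^2$ let $g_0$ be the lower semicontinuous hull of the function that equals $t^2/(2(1-s^2))$ for $|s|<1$ and $+\infty$ elsewhere. It is convex, because $1-s^2$ is concave. Let $g$ be its Moreau envelope with parameter one, and put
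$$f(s,t):=\tfrac12\big(s-\tfrac12\big)^2+\tfrac12t^2.$$
Then $g$ is convex, $\nabla g$ is $1$-Lipschitz continuous, and $\operatorname{argmin}g=[-1,1]\times\{0\}$. The unique solution of (1) is $x^*=(\frac12,0)$.

From $g_0\ge\frac12\operatorname{dist}^2(\cdot,\operatorname{argmin}g)$ we get $g\ge\frac14\operatorname{dist}^2(\cdot,\operatorname{argmin}g)$. Hence the Fenchel conjugate of $g$ and the support function of $\operatorname{argmin}g$ satisfy
$$0\le g^*(\xi)-\sigma_{\operatorname{argmin}g}(\xi)\le|\xi|^2.$$
For $\delta>1$ this implies the Attouch–Czarnecki condition, both in the form used in [6] and in the weighted form used in [5].

By the inverse function theorem, the proximal map of $g_0$ is smooth near $M:=(-1,1)\times\{0\}$. So $g$ is smooth there, and
$$\nabla^2g(s,0)=\operatorname{diag}\big(0,h(s)\big),\qquad h(s)=\frac1{2-s^2}.$$
Assumption 2 therefore holds for every $\gamma\in(0,3)$, with $r=1$ and $\mathcal F=\{(0,0)\}$. Let $1<\delta\le2$. Theorems 10 and 11 and Remark 14 give the following three cases.

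(i) If $\delta<a$, every admissible sequence converges to the solution $(\frac12,0)$.

(ii) If $\delta=a$, then outside a null set of starting pairs every admissible sequence converges to a point $(s,0)$ with $0<s<\frac12$. This point minimizes $cf+J_1\theta_1$, where $J_1>0$.

(iii) If $\delta>a$, then outside a null set of starting pairs every admissible sequence converges to the flattest minimizer $(0,0)$.

In each case the described behavior occurs for a nonempty open set of starting pairs. In cases (ii) and (iii), Corollary 12 shows that the iterates converge to the solution of (1) only from a null set of starting pairs. This is so for every $c>0$ and for arbitrarily small $\gamma$, although $f$ is strongly convex and $g$ has quadratic growth.
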